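# On the Power of Differentiable Learning without Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbe, Kamath, Malach, Sandon and Srebro showed that gradient descent on a neural network with a specially designed activation function can simulate any efficient learning algorithm. We determine how much of this power is due to the activation. Our main result is that the computation needs no activation at all. Single-example SGD on the square loss of a fully connected *linear* network $W_L\cdots W_1x$, with every weight trained, can reproduce exactly the output of any polynomial-time learner that returns an affine predictor. The number of steps is essentially the number of examples plus the circuit depth of the learner, and the dependence on depth is optimal up to polylogarithmic factors. With larger batches, or the full batch, exact gradient descent on a linear network can approximate any polynomial-time function of the first and second moments of the batches, and it depends on nothing else. Finally, every efficiently computable, continuous, piecewise smooth activation that is not affine lets gradient descent simulate all of efficient PAC and SQ learning.

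## 1 Introduction

Gradient descent on a neural network is a universal learning rule if one is free to design the network and its initialization. Abbe and Sandon (2020) proved this for single-example SGD. Abbe, Kamath, Malach, Sandon and Srebro (2021), henceforth AKMSS, extended it to mini-batch and full-batch gradient descent at fine enough precision. They also showed that statistical query (SQ) algorithms can be simulated at every batch size.

In these constructions the algorithm runs in the forward pass. Saturated neurons form a Boolean circuit, the flat pieces of the activation shield this circuit from updates, and the gradients serve only to record data. AKMSS use a five-piece ramp for this purpose, and remark that ReLU would do if some weights were exempt from training. We ask how far this requirement can be relaxed:

> **For which activation functions can gradient descent simulate arbitrary learning algorithms, and what remains of this power when there is no activation?**

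One might expect little to remain. Deep linear networks are the standard tractable model of deep learning. For suitable initializations and small stepsizes, their dynamics have simple descriptions (Saxe et al., 2014; Arora et al., 2018). Their implicit bias has been identified for several architectures (Gunasekar et al., 2018; Woodworth et al., 2020), although it is not always a norm (Razin and Cohen, 2020). The forward pass of a linear network cannot evaluate even one AND of two input bits, and its activation has no flat piece.

**Our Contributions.** We show that linear networks are nevertheless universal, subject to the unavoidable condition that the final predictor be affine. Given any efficient learner with affine output, we construct a fully connected linear network on which single-example SGD ends at exactly that learner's predictor. This holds in the model of AKMSS, at every precision, and for every sequence of examples (Theorem 1a).

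Rounding and clipping do not act as a hidden activation. With labels $\pm1$ and a sparse network, the simulation is exact for plain SGD with stepsize 1 (Theorem 1b). The price of linearity is in the number of steps, which must grow with the parallel time of the learner (Theorem 1c).

Batch size plays a different role than in AKMSS, where a large batch can always be offset by fine precision. A linear network sees only the first and second moments of a batch, at any precision. We show that this is the only obstruction (Theorem 3). For instance, full-batch gradient descent on a linear network can output the Lasso solution to exponential accuracy.

We also extend the simulations of AKMSS to all non-affine activations satisfying mild regularity conditions, with all weights trained (Theorem 2). The activation thus decides which predictors can be represented, but not which efficient computations can be used to select one.

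**Simulating the Output.** AKMSS compare methods by their population loss, allowing polynomially more samples. For affine predictors this would be a weak comparison, since least squares is already competitive. Our theorems on linear networks therefore reproduce *the predictor itself, from the same examples*. They preserve any guarantee of the learner, such as parameter recovery or classification error.

**Computing with Weight Updates.** An edge of weight zero that receives one update stores its input, and from then on multiplies by it. This is our source of nonlinearity. The difficulty is to stop this edge and all the others from moving again. We do so by writing the network as a sum of products in which both factors vanish, except at the one step where the product is needed.

The use of a clock and of write-once weights comes from Abbe and Sandon (2020) and AKMSS. Chatziafratis et al. (2019) also compute with gradient updates, but they encode the program in the training sequence and use nonlinearities such as the hinge. Li et al. (2022) realize mirror flows as gradient flows under general smooth reparametrizations. In our setting the data are arbitrary, the loss is quadratic, and the parametrization is a product of matrices.

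## 2 Learning Paradigms

We follow AKMSS. Unless stated otherwise, examples are pairs $(x,y)\in\{0,1\}^n\times\{0,1\}$. We append a coordinate $x_0=1$ to every input. The loss is $\frac12(f(x)-y)^2$.

**Networks.** A network is a directed acyclic graph with inputs $x_0,\dots,x_n$ and one output. Each edge has its own weight, and all weights are trained. A hidden unit applies $\sigma$ to the weighted sum of its inputs. We take the output unit to be linear. (AKMSS apply $\sigma$ there too, but the range of a general $\sigma$ need not contain the labels.)

The network is *linear* if $\sigma$ is the identity. It is *fully connected* if it has the form $W_L\cdots W_1x$, where every matrix entry is a weight. We call $\sigma$ *admissible* if it is continuous, computable to any number of bits in polynomial time, and $C^3$ outside a finite set.

**Gradient Descent.** Given batches $S_1,\dots,S_T$ of $b$ examples each, the iterates are
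$$w^{(t)}=w^{(t-1)}-\gamma g_t .$$
In *exact* descent, $g_t$ is the average loss gradient on $S_t$. At *precision* $\rho=2^{-d}$, with $d\ge0$ an integer, the per-example gradients are clipped entrywise to $[-1,1]$ and averaged. An adversary then chooses $g_t$ with entries in $\rho\mathbb Z\cap[-1,1]$, each within $3\rho/4$ of the corresponding average. In particular:

$$\text{entries smaller than }\rho/4\text{ in absolute value become }0,\text{ and entries in }\rho\mathbb Z\text{ are unchanged.}\tag{1}$$

The class $\mathsf{bSGD}^\sigma_{\mathsf{NN}}(T,\rho,b,p,r)$ consists of such methods with fresh i.i.d. batches, $p$ weights, and an efficiently sampled initialization using $r$ random bits. In $\mathsf{fbGD}^\sigma_{\mathsf{NN}}(T,\rho,m,p,r)$, one batch of size $m$ is used at every step.

**PAC and SQ Learning.** A $\mathsf{PAC_{TM}}(m,r,\mathrm{Time})$ algorithm uses $m$ examples, $r$ random bits and the stated time. An $\mathsf{SQ_{TM}}(k,\tau,r,\mathrm{Time})$ algorithm instead asks for $k$ expectations of $[-1,1]$-valued functions, each answered to within $\tau$. The error of a method is its expected population loss under the worst valid roundings or answers. We write $\mathcal C'\preceq_\delta\mathcal C$ if, for every method in $\mathcal C$, some method in $\mathcal C'$ has error at most $\delta$ larger on every distribution.

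**Affine Learners.** An *affine learner* $\mathcal A$ is a circuit of NAND gates that reads $m$ examples and a random string $R$. It outputs bits $a_i$, which specify the predictor
$$x\mapsto\sum_i c_i\,a_i\,x_{j(i)},\tag{2}$$
where the rationals $c_i$ and indices $j(i)$ are fixed. Its *size* counts the inputs, gates, outputs and the bits of the $c_i$. Any polynomial-time algorithm that prints the coefficients of an affine function in binary gives an affine learner of polynomial size.

## 3 Main Results: Linear and Non-Linear Networks versus PAC

Our first theorem has three parts. It begins with the simulation in the model of AKMSS.

**Theorem 1a (PAC to linear SGD).** *Let $\mathcal A$ be an affine learner of size $s$ and depth $D$ on $m$ examples, and let $T=m+D+2$. **For every precision $\rho$** one can construct, in time $\mathrm{poly}(s,1/\rho)$, a fully connected linear network, a stepsize, and an initialization depending on $R$, with the following property. For every sequence of examples $z_1,\dots,z_T$ and all valid roundings, single-example SGD satisfies*
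$$f_{w^{(T)}}=\mathcal A(z_1,\dots,z_m;R).$$
*No gradient is clipped.*

The examples after the first $m$ are arbitrary, so SGD may cycle through a training set of size $m$. If the predictor of $\mathcal A$ fits that set, then all later gradients vanish, and SGD has converged to the interpolant chosen by $\mathcal A$.

Rounding is used in Theorem 1a only to hold certain weights still. With symmetric labels and a sparse graph it is not needed.

**Theorem 1b (PAC to exact linear SGD).** *Suppose the labels are $\pm1$. Then the conclusion of Theorem 1a holds **for exact SGD with stepsize 1** on a linear network with $O(s)$ edges. Every gradient entry during the $T$ steps lies in $\{-1,0,1\}$, so the same trajectory occurs at every precision.*

Conversely, the training of a linear network can be parallelized within each step.

**Theorem 1c (Linear SGD to PAC).** *Consider $T$ single-example steps at precision $\rho$ on a linear network with $p$ edges, with rounding to the nearest multiple of $\rho$. Suppose that $\gamma$, $\rho$ and the initial weights are rationals of at most $\ell$ bits. Then the final predictor is computed by an affine learner of size $\mathrm{poly}(n,p,\ell,T)$ and depth $O(T\log^2(p\ell T))$.*

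Hence a deterministic learner that requires depth $D$ at polynomial size also requires $D/\mathrm{polylog}$ steps on any linear network of polynomial description length.

Two examples illustrate Theorem 1a. Let $x$ be uniform and $y=\langle\xi,x\rangle \bmod 2$, and let $\mathcal A$ be Gaussian elimination on $2n$ examples. With probability at least $1-2^{-n}$, the trained product $W_L\cdots W_1$ is the secret vector $\xi$, which no efficient SQ algorithm can find (Kearns, 1998). If instead $\mathcal A$ is linear programming, then thresholding the trained network learns halfspaces under every distribution, with no margin assumption.

We turn to the other activations.

**Theorem 2 (PAC and SQ to any non-affine activation).** *Let $\sigma$ be admissible and not affine, and let $\delta>0$. The following hold with $p'$, $r'$ and $T'$ polynomial in $n$, $b$, $1/\rho$, $1/\delta$ and the resources of the simulated algorithm.*

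- *If $\rho<1/(8b)$, then $\mathsf{bSGD}^\sigma_{\mathsf{NN}}(O(mn/\delta),\rho,b,p',r')\preceq_\delta\mathsf{PAC_{TM}}(m,r,\mathrm{Time})$.*
- *If $\rho<1/(8m)$, then $\mathsf{fbGD}^\sigma_{\mathsf{NN}}(O(mn),\rho,m,p',r')\preceq_\delta\mathsf{PAC_{TM}}(m,r,\mathrm{Time})$.*
- *If $\rho\le\tau/16$, then for all $b$, $\mathsf{bSGD}^\sigma_{\mathsf{NN}}(T',\rho,b,p',r')\preceq_\delta\mathsf{SQ_{TM}}(k,\tau,r,\mathrm{Time})$.*

These are the batch sizes and precisions obtained by AKMSS for their ramp. Since every affine predictor has loss at least $1/8$ on the XOR of two uniform bits, we obtain a dichotomy.

**Corollary 1.** *Let $\sigma$ be admissible, and let $b$ and $1/\rho$ be polynomially bounded with $b\rho<1/8$. Mini-batch SGD on $\sigma$-networks learns every efficiently PAC learnable problem if and only if $\sigma$ is not affine.*

Non-affinity is known to govern what deep networks can *represent* (Kidger and Lyons, 2020; Kratsios et al., 2026). Corollary 1 is the analogous statement for training.

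**Proof Outline.** Section 4 gives a linear network whose updates evaluate an arithmetic circuit, with the full construction in Appendix A. Theorem 1b is a special case. For Theorem 1a we embed this network in a fully connected one and rescale its units so that only the intended edges move (Appendix B). Section 5 and Appendix C treat larger batches by perturbing the same construction. Theorem 2 is proved separately in Appendix D.

## 4 Simulating Arithmetic Circuits with Linear Networks

An *arithmetic circuit* has gates that form rational affine combinations of wires, and gates that multiply two wires. Its *multiplicative depth* is the largest number of product gates on a path.

We describe the batch at step $t$ by points $x_{t,i}$ and real numbers $e_{t,i}$, which will be scaled residuals. For a function $A$ of the input, put
$$\langle A\rangle_t=\frac1b\sum_{i=1}^b e_{t,i}A(x_{t,i}),\qquad \mu_t=\langle1\rangle_t .$$

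**Lemma 1 (Circuits to weight updates).** *Let $C$ be an arithmetic circuit with $s$ wires and multiplicative depth $D$, whose inputs are indexed by pairs $(t,j)$ with $1\le t\le m$ and $0\le j\le n$. Fix $c_i$ and $j(i)$ for its outputs, an integer $k\ge1$, and $T=m+D+1$. There is a linear network $F$ with $O(s+kT)$ edges, whose initial weights depend also on parameters $\pi_1,\dots,\pi_T\in[0,1)$, with the following property. Suppose that $0<|\mu_t|\le1$ and $\pi_t=(1-\mu_t^2)^k$ for all $t$, and let*
$$w^{(t)}=w^{(t-1)}+\langle\nabla F_{w^{(t-1)}}\rangle_t .\tag{3}$$
*Then:*

1. *$F_{w^{(t)}}$ is the zero function for every $t<T$.*
2. *For every $x$, the gradient $\nabla F_{w^{(t-1)}}(x)$ is supported on a fixed set of edges, the cell edges of stage $t$.*
3. *$F_{w^{(T)}}$ is the predictor (2), where $(a_i)$ is the output of $C$ on the inputs $\langle x_j\rangle_t$.*

*Proof Sketch.* We join two linear networks, the second with its edges reversed, to obtain
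$$F=\sum_{t=1}^T\big(h_t\lambda'_t+\lambda_th'_t\big)+PP'.\tag{4}$$
The clock signals $\lambda_t,\lambda'_t$ equal 1 at step $t$ and 0 at all other steps. The signals $h_t,h'_t$ vanish at every iterate, and $P,P'$ vanish until the end. At step $t$ the gradient is therefore $\nabla h_t+\nabla h'_t$, which writes into a fresh set of zero edges. The main gadget makes the higher-order effects of this update cancel its first-order effect, so that $h_t$ is again zero afterwards. See Appendix A. ∎

When all $\mu_t=\pm1$ we can take $k=1$ and $\pi_t=0$, and the initialization does not depend on the data. By item 1, the rule (3) is then ordinary SGD with $e$ equal to the label.

## 5 Larger Batches and Full-Batch Gradient Descent

In this section we allow regression data: the coordinates of $x$ and the label $y$ lie in $2^{-\ell}\mathbb Z\cap[-1,1]$. The *moments* of a batch are
$$\mathrm{mom}(S)=\Big(\sum_{(x,y)\in S}xx^\top,\ \sum_{(x,y)\in S}yx\Big).$$

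**Theorem 3a (Moments to linear GD).** *Let $\mathcal A$ be an affine learner of size $s$ whose input is the moments of $m$ batches of size $b$, and let $\varepsilon>0$. In time $\mathrm{poly}(s,b,\ell,\log(1/\varepsilon))$ one can construct a fully connected linear network, a stepsize, a number $T$, and an initialization depending on $R$, with the following property. For all batches $S_1,\dots,S_T$, exact gradient descent ends at a predictor whose coefficients are within $\varepsilon$ of those of*
$$\mathcal A(\mathrm{mom}(S_1),\dots,\mathrm{mom}(S_m);R).$$

*Proof Sketch.* We add a fixed affine function to the network of Lemma 1. It keeps $\mu_t$ in $[1/2,1]$ and places the moments in the digits of the numbers $\langle x_j\rangle_t$. The correct $\pi_t$ now depend on the data, but they are exponentially small in $k$, while the sensitivity of the trajectory grows much more slowly. We can therefore replace them by zero. See Appendix C. ∎

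For $b=1$ this is a version of Theorem 1a with no rounding. For $m=1$ and $S_t=S$ it concerns full-batch descent. Ridge regression, the Lasso and basis pursuit are all computable in polynomial time from $\mathrm{mom}(S)$. Each is therefore approximated by unregularized gradient descent on some deep linear network.

**Theorem 3b (Linear GD to moments).** *The iterates of exact gradient descent on a linear network depend on the batches only through their moments. For Boolean examples with $n\ge2$, the moments determine every batch of size $b$, up to order, if and only if $b\le3$.*

*Proof.* Write $f_w(x)=\langle\theta(w),x\rangle$, and let $J$ be the Jacobian of $\theta$. The batch gradient is $\frac1bJ^\top\big((\sum xx^\top)\theta-\sum yx\big)$, which proves the first claim.

For Boolean examples, the moments determine the batch sum of every polynomial of degree at most two in $(x,y)$. If two batches of size at most 3 differ, the difference of their counting measures has between 1 and 6 support points. Restrict to the smaller side of a coordinate that splits the support, and repeat if needed. This isolates one point using at most two coordinates, so a polynomial of degree at most two distinguishes the batches.

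For $b=4$, the truth tables of $x_1\oplus x_2$ and of its negation have equal moments. For larger $b$, add the same examples to both. ∎

## 6 Summary and Discussion

The hypothesis on the activation in the simulations of AKMSS can be weakened, among admissible functions, to non-affinity. If it is dropped altogether, single-example SGD still performs arbitrary efficient computation, and only the form of the output is restricted. Any description of the implicit bias of SGD on linear networks that covers all initializations and stepsizes must therefore include every efficient rule for choosing an interpolant.

As in the earlier simulations, our initializations are far from those used in practice. The construction also relies on discrete steps that overshoot, so it says nothing about gradient flow. Theorems 2 and 3a use weights of polynomial bit length but exponential magnitude, and they control the $T$-th iterate, not a limit. Our fully connected networks have polynomial depth, and we do not know whether constant depth suffices.

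## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021. arXiv:2108.04190.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. *ICML*, 2018.
- V. Chatziafratis, T. Roughgarden and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.
- S. Gunasekar, J. Lee, D. Soudry and N. Srebro. Implicit bias of gradient descent on linear convolutional networks. *NeurIPS*, 2018.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
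- Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.
- A. Saxe, J. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.
- B. Woodworth, S. Gunasekar, J. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

## A Simulating Circuits: Proof of Lemma 1

A *signal* is a unit of a linear network, viewed as a function of $x$. A linear combination of signals is formed by a new unit whose incoming edges are initialized to the coefficients. We call these edges *structural*. The constant 1 is the input $x_0$.

We write $\mathrm{cell}_t(A)$ for a new unit with a single incoming edge, from $A$, of initial weight zero. This is a *cell edge of stage $t$*. Define
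$$M_t(A,B)=\mathrm{cell}_t(A+B)-\mathrm{cell}_t(A).$$

**The left half.** Each stage $t=1,\dots,T$ has three parts.

*Clock.* Put $u_0=1$ and $u_i=u_{i-1}+(-1)^i\,\mathrm{cell}_t(u_{i-1})$ for $1\le i\le2k$. With $d_0=1$, define
$$d_t=\frac{1-u_{2k}}{1-\pi_t},\qquad q_t=\frac1{1-\pi_t}\sum_{i=0}^{k-1}(u_{2i}-1+d_t),\qquad\lambda_t=d_{t-1}-d_t .$$

*Data.* Let $\mathrm{prod}_t(A,A')=M_t(A,M_t(A',q_t))$. We represent the wires of $C$ by signals as follows.

- The input $(t,j)$ is $M_t(x_j,d_t)$.
- An affine gate is the corresponding combination of signals.
- A product gate at multiplicative depth $i$, with inputs $A$ and $A'$, is $\mathrm{prod}_{m+i}(A,A')$.

In stage $T$ we use the output wires $a_i$ to form
$$P=-\sum_i c_i\,M_T\big(x_{j(i)},\ \mathrm{prod}_T(a_i,1)-a_i\big).$$

*Canceller.* Let $v_0$ be the sum of all clock and data cells of stage $t$. For $1\le i\le2k$ put
$$v_i=v_{i-1}+\mathrm{cell}_t\big((1-\pi_t)(1-d_t)+(-1)^iv_{i-1}\big),$$
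and define
$$h_t=\frac{v_{2k}-\pi_tv_0}{1-\pi_t}.$$

**The right half.** Build a second such network, with primed signals, whose only data part is $P'=M_T(1,q'_T)$. It uses only the input $x_0$. Reverse all its edges, and make its copy of $x_0$ the output unit. Add edges of weight 1 from $h_t$ to $\lambda'_t$, from $\lambda_t$ to $h'_t$, and from $P$ to $P'$.

A linear network sums the products of weights along its paths, and reversal preserves these products. The joined network therefore computes (4), where primed signals are evaluated in the unreversed network. It has $O(s+kT)$ edges.

**Blank and written stages.** Call stage $t$ *blank* if all its cell edges have weight zero. In that case every $u_i$ equals 1, while $d_t$, $q_t$, $h_t$, all $v_i$ and all signals $M_t(\cdot,\cdot)$ vanish.

We define *written* stages inductively. Suppose the earlier stages are written, and let $A^-$ be the function computed by a signal $A$ while stage $t$ is blank. Stage $t$ is written if each clock or data cell with input $A$ has weight $\langle A^-\rangle_t$, and each canceller cell has weight $\mu_t$. Let $A^+$ be the function that $A$ then computes. A signal of stage $t$ does not depend on the weights of later stages.

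In a written stage the clock cells have weight $\mu_t$, so $u_{2i}=(1-\mu_t^2)^i$. Since $\pi_t=(1-\mu_t^2)^k$, we get
$$d_t=1,\qquad q_t=\mu_t^{-2}.$$
It follows that $v_i=(1+(-1)^i\mu_t)v_{i-1}$. Thus $v_{2k}=\pi_tv_0$, and **$h_t=0$ for every $x$**.

For the data part,
$$M_t(A,B)^+=\langle A^-+B^-\rangle_t(A^++B^+)-\langle A^-\rangle_tA^+=
\begin{cases}\langle A^-\rangle_t\,B^+&\text{if }B^-=0,\\ \langle B^-\rangle_t\,A^+&\text{if }B^+=0.\end{cases}$$
The first case gives $M_t(x_j,d_t)^+=\langle x_j\rangle_t$. If $A$ and $A'$ come from earlier stages and are constant in $x$, it also gives
$$\mathrm{prod}_t(A,A')^+=\mu_tA\cdot\mu_tA'\cdot\mu_t^{-2}=AA'.$$
By induction on the gates, every wire of $C$ is constant in $x$ and has its correct value once the stages it depends on are written.

In the definition of $P$, the second argument of $M_T$ changes from $-a_i$ to $0$. The second case therefore gives $P^+=\mu_T\sum_ic_ia_ix_{j(i)}$. The first case gives $(P')^+=1/\mu_T$.

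**The trajectory.** We claim that before step $t$ all non-cell edges have their initial weights, stages $1,\dots,t-1$ of both halves are written, and the other stages are blank. This holds for $t=1$.

Assume it for some $t\le T$. By the computations above, for all $x$ and all $t'$,
$$h_{t'}=h'_{t'}=P=P'=0,\qquad\lambda_{t'}=\lambda'_{t'}=\mathbf 1\{t'=t\}.$$
Every product in (4) vanishes. Hence $F=0$, and the joining edges have zero derivative. For the remaining edges, the product rule gives $\nabla F=\nabla h_t+\nabla h'_t$.

Every path from an input to $h_t$ contains a cell edge of stage $t$, and these edges have weight zero. So $h_t$ has zero derivative with respect to every other edge. For a cell of stage $t$ with input $A$, the derivative is $A^-$ times the total weight of the structural paths from that cell to $h_t$. There are two cases.

- For a clock or data cell, this total is $(1-\pi_t)/(1-\pi_t)=1$, so the derivative is $A^-$.
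- For a canceller cell, the total is $1/(1-\pi_t)$ and $A^-=1-\pi_t$, so the derivative is 1.

The same holds for $h'_t$. Thus (3) writes stage $t$ in both halves and changes nothing else. This proves the claim, together with items 1 and 2.

After step $T$ all $h_t$ and $h'_t$ still vanish, so $F=PP'=\sum_ic_ia_ix_{j(i)}$. ∎

## B Single-Example SGD: Proofs of Theorems 1a to 1c

For a linear network with weighted adjacency matrix $W$, the entry $G_{uv}$ of $G=(I-W)^{-1}$ is the sum of the weights of the paths from $u$ to $v$. The *forward value* of $u$ is $\sum_jx_jG_{ju}$, and the *backward value* of $v$ is $G_{v,\mathrm{out}}$. We have
$$f(x)=\sum_jx_jG_{j,\mathrm{out}},\qquad\frac{\partial f}{\partial w_{uv}}=\Big(\sum_jx_jG_{ju}\Big)G_{v,\mathrm{out}}.\tag{5}$$

**Proof of Theorem 1b.** Take $b=1$, $e_t=y_t\in\{\pm1\}$, $k=1$ and $\pi_t=0$. The circuit $C$ receives the numbers $\langle x_j\rangle_t=e_tx_{t,j}$. It recovers $x_{t,j}=\langle x_0\rangle_t\langle x_j\rangle_t$ and the label bit $(1+\langle x_0\rangle_t)/2$. It then evaluates $\mathcal A$, using $1-aa'$ for NAND and treating the bits of $R$ as constants. Its multiplicative depth is at most $D+1$.

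By item 1 of Lemma 1, the loss gradient at step $t$ is $-y_t\nabla F$. So (3) is exact SGD with stepsize 1, and item 3 gives the output.

The nonzero derivatives of $F$ at step $t$ equal either 1 or the input $A^-$ of a data cell. Such an input is a bit $x_j$, a wire value in $\{0,\pm1\}$, or a difference $x_{j(i)}-a_i$ of two bits. Hence all gradient entries lie in $\{0,\pm1\}$, and by (1) no rounding changes them. ∎

**Layering.** The following procedure makes a linear network fully connected, at polynomial cost.

1. Replace each cell edge, of weight $w$, by a path with weights $1,w,1$. The middle edge is the new cell edge. Call its ends its *tail* and *head*.
2. Order the non-input units topologically, with each tail directly followed by its head. Give each of these units its own layer.
3. Subdivide every edge that skips layers. The old weight goes on the first segment, or on the last if the edge enters the output. The other segments get weight 1.
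4. Add all missing edges between consecutive layers, with weight zero.

The network remains the same function of $x$ and the cell weights.

**Rescaling.** Let $K_1,K_2\ge1$. Set $s_v=K_1$ on tails, $s_v=1/K_2$ on heads, and $s_v=1$ elsewhere. The weights $\hat w_{uv}=w_{uv}s_v/s_u$ compute the same function, and
$$\frac{\partial f}{\partial\hat w_{uv}}=\frac{s_u}{s_v}\,\frac{\partial f}{\partial w_{uv}}.\tag{6}$$
The only edges from a tail to a head are the cell edges. So $s_u/s_v=K_1K_2$ on cell edges, and $s_u/s_v\le\max(K_1,K_2)$ on all others. In the first and last weight matrices the ratio is at most 1.

**Proof of Theorem 1a.** Use the network of Theorem 1b with $e_t=2y_t-1$, adding an output so that the final function is the predictor of $\mathcal A$ minus $1/2$.

Before the last update, there is a bound $B=O(s)$, with $B\ge1$, on all forward and backward values and on the value carried by each edge. Indeed, clock and data signals are $O(1)$, and canceller signals are $O(s)$. The edges with weights $c_i$ carry zero. Backward values in the left half, and forward values in the reversed half, are partial derivatives of $h_t$ or $h'_t$ with respect to a signal, and these are 0 or 1.

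Fix an even integer $K>4B^2/\rho$ with $K=O(B^2/\rho)$. Modify the network in three ways.

- Insert an edge of weight $1/K$ after each input, and one before the output.
- Give the edge from $P$ to $P'$ weight $K^2$.
- Add $K^2/2$ two-edge paths from $x_0$ to the new output, with all weights $1/K$.

The network now computes
$$f=\tfrac12+K^{-2}\sum_t(h_t\lambda'_t+\lambda_th'_t)+PP'.$$
Layer it. Along the trajectory of Lemma 1, before the last update, $P$ and $P'$ vanish, so the edge of weight $K^2$ transmits nothing in either direction. Every hidden unit therefore has forward and backward values at most $B/K$ in absolute value. Moreover $f-y_t=-e_t/2$.

Now rescale with $K_1=K$ and $K_2=2\rho K$, and train $\hat w$. By (5) and (6), the loss gradient on a cell edge is
$$-\frac{e_t}2\cdot2\rho K^2\cdot K^{-2}\frac{\partial F}{\partial w}=-\rho\,e_t\frac{\partial F}{\partial w}\in\{0,\pm\rho\}.$$
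On any other edge between hidden units, its absolute value is at most $\frac12\cdot2K\cdot(B/K)^2<\rho/4$. In the first and last matrices it is at most $B/(2K)<\rho/4$.

Nothing is clipped, and by (1) only the cell edges move. With $\gamma=1/(2\rho^2K^2)$, the unscaled cell weight $w=2\rho K^2\hat w$ changes by exactly $e_t\,\partial F/\partial w$. By induction the cell weights follow (3), and the final function is the predictor of $\mathcal A$. ∎

**Proof of Theorem 1c.** The weights have a fixed common denominator and move by at most $\gamma$ per step. They therefore have $\mathrm{poly}(p,\ell,T)$ bits. Since $W$ is nilpotent,
$$G=\prod_{0\le i\le\log_2p}\big(I+W^{2^i}\big).$$
This takes $O(\log p)$ integer matrix products, each of depth $O(\log(p\ell T))$. The gradient follows from (5). Clipping, rounding and updating take a constant number of rounds of comparisons and integer arithmetic, each of depth $O(\log^2(p\ell T))$. Compose $T$ such circuits and read the final coefficients from $G$. ∎

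## C Larger Batches: Proof of Theorem 3a

Here "poly" means a polynomial in $s,b,\ell,\log(1/\varepsilon)$. It never depends on $k$, which is chosen last.

**Reading the moments.** Let $Q=4^{\ell+1}b$, and define
$$f_0(x)=-6-\sum_{i=1}^nQ^{-i}x_i,\qquad e=\frac{y-f_0(x)}8\in\big[\tfrac12,1\big].$$
Then $\mu_t\in[1/2,1]$. With $Z=8b\,4^\ell Q^n$,
$$Z\langle x_j\rangle_t=Q^n\Big(4^\ell\sum_{S_t}(6+y)x_j\Big)+\sum_{i=1}^nQ^{n-i}\Big(4^\ell\sum_{S_t}x_ix_j\Big).$$
The bracketed quantities are integers, and all but the first are smaller than $Q/2$ in absolute value. Repeated reduction modulo $Q$ recovers them. The case $j=0$ gives every $\sum x_i$, after which the first bracket gives $\sum yx_j$. Thus a Boolean circuit of polynomial size maps the bits of the nonnegative integers $Z\langle x_j\rangle_t+Z$, for $t\le m$, to the output bits of $\mathcal A$.

**Extracting bits arithmetically.** The polynomial $\psi(v)=3v^2-2v^3$ maps $[0,1]$ to itself. It multiplies $v-\frac12$ by at least $11/8$ when $|v-\frac12|\le\frac14$. Otherwise it multiplies the distance to the nearer endpoint by at most $3/4$. So if $|v-\frac12|\ge2^{-J-3}$, then $O(J+\log(1/\varepsilon'))$ iterations bring $v$ within $\varepsilon'$ of $\mathbf 1\{v>\frac12\}$.

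Let $z=\sum_{i\le J}\beta_i2^{-i}$ with bits $\beta_i$. Then $\beta_i=1$ exactly when
$$\alpha_i=z-\sum_{i'<i}\beta_{i'}2^{-i'}-2^{-i}+2^{-J-1}$$
is positive, and $2^{-J-1}\le|\alpha_i|\le\frac12$. Errors of size $\varepsilon'\le2^{-J-2}$ in the earlier bits change $\alpha_i$ by at most $2^{-J-2}$. Iterating $\psi$ on $(1+\alpha_i)/2$ therefore yields all the bits in turn, each to within $\varepsilon'$. We apply this to $z=(Z\langle x_j\rangle_t+Z)/2^J$, where $2^J>2Z$.

The gate $1-aa'$ preserves $[0,1]$ and at most doubles errors. Taking $\varepsilon'=2^{-\mathrm{poly}}$, we obtain an arithmetic circuit $C$ of polynomial size, with bounded wire values, whose predictor has coefficients within $\varepsilon/2$ of those of $\mathcal A$ minus $f_0$.

**The ideal and the actual trajectory.** Apply Lemma 1 to $C$, add edges from the inputs to the output that compute $f_0$, and layer the network. Fix the batches.

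The *ideal* trajectory starts from the parameters $\pi_t=(1-\mu_t^2)^k\le(3/4)^k$. It performs gradient descent with stepsize $1/8$ on the cell edges and stepsize zero on the others. By item 1 of Lemma 1 it follows (3), so it ends within $\varepsilon/2$ of the desired predictor.

The *actual* network starts from $\pi_t=0$, which does not depend on the data. Rescale it with $K_1=K_2=2^k$, and train all weights with stepsize $\gamma=16^{-k}/8$. By (6), in unscaled coordinates this is gradient descent with stepsize $1/8$ on the cell edges and stepsize at most $4^{-k}$ on the others. The two initializations differ by $O(k(3/4)^k)$ on each edge.

**Path sums along the ideal trajectory.** Consider the network before layering. In each half, group the units $u_1,\dots,u_{2k}$ of a stage and their cells into one block. Group $v_1,\dots,v_{2k}$, their cells and the input units of these cells into another. Let every remaining unit be a block by itself. There are $\mathrm{poly}$ many blocks, and no path returns to a block it has left.

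Within a chain block all cells have the same weight $\omega\in\{0,\mu_t\}$. The path sum between two of its units is a product of consecutive factors $1+(-1)^i\omega$ and of weights of absolute value at most 1. Adjacent factors multiply to $1-\omega^2\in[0,1]$, so this path sum is at most 2 in absolute value.

There are $k\cdot\mathrm{poly}$ edges, each with weight at most $k2^{\mathrm{poly}}$ in absolute value. Grouping paths by the edges they use between blocks gives $|G_{uv}|\le(2k)^{\mathrm{poly}}$. After layering, every nonzero path sum is an old one times at most two weights. Hence some $\Lambda=(2k)^{\mathrm{poly}}$ bounds both the number of units and the operator norm $\|G\|$, at every ideal iterate and for all batches.

**Stability.** If $\|E\|\le1/(2\Lambda)$, the resolvent identity gives
$$\|G(W+E)\|\le2\Lambda,\qquad\|G(W+E)-G(W)\|\le2\Lambda^2\|E\|.$$
By (5), the loss gradient at $W+E$ then has norm at most $\Lambda^{O(1)}$, and it differs from the gradient at $W$ by at most $\Lambda^{O(1)}\|E\|$.

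Let $\Delta_t$ be the distance between the two weight matrices after $t$ steps. As long as $\Delta_{t-1}\le1/(2\Lambda)$,
$$\Delta_t\le\Lambda^{O(1)}\big(\Delta_{t-1}+4^{-k}\big).$$
Consequently all $\Delta_t$, and the difference between the final coefficients, are at most
$$\Lambda^{O(T)}k(3/4)^k=(2k)^{\mathrm{poly}}(3/4)^k,$$
provided this quantity is below $1/(2\Lambda)$. A polynomially large $k$ makes it smaller than both $1/(2\Lambda)$ and $\varepsilon/2$. ∎

## D Non-Affine Activations: Proof of Theorem 2

An *alternating batch query method*, $\mathsf{bSQ}^{0/1}_{\mathsf{TM}}$ in AKMSS, is a time-bounded algorithm that works in rounds. In round $t$ it chooses $\Phi_t:\{0,1\}^n\to[-1,1]^p$. It receives the batch average of $\mathbf 1\{y=\bar y_t\}\Phi_t(x)$ up to an entrywise tolerance, where $\bar y_t=t\bmod2$.

We use three reductions of AKMSS, each with polynomial overhead in time and randomness.

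- *PAC to $\mathsf{bSQ}^{0/1}$.* With fresh batches and any tolerance below $1/(2b)$, $O(mn/\delta)$ rounds simulate $\mathsf{PAC_{TM}}(m,r,\mathrm{Time})$ up to error $\delta$.
- *PAC to $\mathsf{fbSQ}^{0/1}$.* With one batch of size $m$ and any tolerance below $1/(2m)$, $2m(n+1)$ rounds simulate it exactly.
- *SQ to $\mathsf{bSQ}^{0/1}$.* With fresh batches of any size and tolerance $\tau/4$, $O(k\lceil\log(k/\delta)/(b\tau^2)\rceil)$ rounds simulate $\mathsf{SQ_{TM}}(k,\tau,r,\mathrm{Time})$ up to error $\delta$.

Theorem 2 follows by composing these with the next lemma. Its proof combines finite-difference gadgets, as in Kidger and Lyons (2020), with the suggestion in AKMSS that large weights and small stepsizes can protect a subnetwork.

**Lemma 2.** *Let $\sigma$ be admissible and not affine. For every $T$-round alternating method of tolerance at least $4\rho$ and every $\delta>0$, one can efficiently construct a $\sigma$-network of polynomial size with the following property. On any batches, $T$ steps at precision $\rho$ end at a predictor whose loss, on every distribution, is within $\delta$ of the loss of the method's output for some valid answers on those batches.*

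*Proof.* Choose a rational $z_0$ near which $\sigma$ is $C^3$ and at which $\sigma'\ne0$. Either some rational $z_1$ in a smooth piece has $\sigma''(z_1)\ne0$, or $\sigma$ is piecewise linear and has a kink $z_1$ with slopes $s_-\ne s_+$. Put $\phi(v)=v^2$ in the first case and $\phi(v)=\max(v,0)$ in the second. All these constants can be computed to any number of bits in polynomial time, by finite differences or by intersecting two lines.

**An ideal circuit.** We first use gates that are either $\phi$ or affine maps of two wires. From them we build two functions:

- $\chi$, with $\chi(z)=\mathbf 1\{z\ge1\}$ and $\chi'(z)=0$ at all integers $|z|\le2/\rho+2$;
- $\Gamma$, with $\partial_u\Gamma(a,u)=a$ for $a\in\{0,1\}$ and $|u|\le1$.

In the first case, products are available by polarization. We let $\chi$ be the Hermite interpolating polynomial and $\Gamma(a,u)=au$. In the second case, we take
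$$\chi(z)=\phi(2z-\tfrac12)-\phi(2z-\tfrac32),\qquad\Gamma(a,u)=\phi(u+4a-2).$$
Here every argument of $\phi$ is at distance at least $1/2$ from zero.

Each round has one *register* per query coordinate and one clock register. Registers start at zero and take values in $\rho\mathbb Z\cap[-1,1]$. The bits $\chi(u/\rho-i)$, for integers $|i|\le1/\rho$, determine the value of a register $u$. Since $\chi(2-a-a')$ is NAND, we can evaluate any Boolean circuit on $x$, the random string and the registers. All of its bits have zero derivative with respect to the registers.

Our Boolean circuit finds the first round $t$ whose clock register is zero, and treats the earlier registers as the answers received so far. It outputs, in binary, a number $\beta$ and a number $\Delta_u$ for each register $u$.

- If $\bar y_t=1$, then $\beta=-\rho$. The numbers $\Delta_u$ equal the coordinates of $\Phi_t(x)$ on the query registers of round $t$, equal 1 on its clock register, and vanish elsewhere.
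- If $\bar y_t=0$, then $\beta=1+\rho$, and the signs of the $\Delta_u$ are reversed.
- If no clock register is zero, then $\beta$ is the method's final prediction on $x$.

Write $\Delta_u=\sum_ic_ia_{u,i}$ with bits $a_{u,i}$ and fixed coefficients $c_i$. Put $H=\sum_{u,i}c_i\Gamma(a_{u,i},u)$, so that $\partial_uH=\Delta_u$. We pass each bit of $\beta$ through five further copies of $\chi$ before combining the bits into $\beta$.

**The network.** Let $\eta>0$ be small, and take stepsize $\gamma=\eta^4$. Each wire is represented by one unit, whose output $o$ *encodes* the value
$$\frac{o-\sigma(z_0)}{\eta\,\sigma'(z_0)}.$$
Decoding is affine, so it can be absorbed into the weights of later units. A unit with pre-activation $z_0+\eta v$ encodes $v+O(\eta v^2)$, with derivative $1+O(\eta|v|)$. This implements the inputs and the affine gates.

For a gate $\phi(v)$ we use at most two extra units to form
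$$\frac{\sigma(z_1+\eta v)+\sigma(z_1-\eta v)-2\sigma(z_1)}{\eta^2\sigma''(z_1)}\qquad\text{or}\qquad\frac{\sigma(z_1+\eta v)-\sigma(z_1)-s_-\eta v}{\eta(s_+-s_-)},$$
according to the case, and we encode the result.

A register $u$ is a unit whose only incoming edge comes from $x_0$ and has weight $w=z_0+\gamma u$. A second unit encodes $(\sigma(w)-\sigma(z_0))/(\gamma\sigma'(z_0))$. An update $w\leftarrow w-\gamma g$ is exactly the update $u\leftarrow u-g$. The output unit computes $\beta+\gamma H$ from the two encodings.

**Errors.** Initialize all weights other than those of the registers at rationals within $\gamma$ of their intended values. Gradient estimates lie in $[-1,1]$, so these weights stay within $(T+1)\gamma\le\eta^3$ of their intended values throughout training.

Below, $\Lambda$ denotes bounds of the form $2^{\mathrm{poly}}$ that do not depend on $\eta$. A gadget amplifies errors in its weights by at most $\Lambda\eta^{-2}$. Together with Taylor's theorem, this shows that each gadget, as a function of its decoded inputs, agrees with its gate to within $\Lambda\eta$ in both value and first derivatives. This holds for inputs within $1/4$ of the ideal ones, where all pre-activations avoid the nonsmooth points of $\sigma$.

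By induction over the gates, every wire and its derivatives with respect to the registers are within $\Lambda\eta$ of their ideal values. In the same way, each copy of $\chi$ has derivative at most $\Lambda\eta$ with respect to its own input. The chain rule through the five extra copies then gives $|\partial_u\beta|\le\Lambda\eta^5$.

The output weight on the encoding of $H$ is $\gamma/(\eta\sigma'(z_0))$, so its relative error is $O(T\eta)$. Therefore, for every register weight $w$,
$$|f-\beta|\le\Lambda\eta,\qquad\Big|\frac{\partial f}{\partial w}-\Delta_u\Big|=\big|\gamma^{-1}\partial_uf-\Delta_u\big|\le\Lambda\eta,$$
where $\beta$ and $\Delta_u$ are the ideal values. Choose $\eta=2^{-\mathrm{poly}}$ so small that the negative loss gradient of each example, on each register, is within $\rho/8$ of $(y-\beta)\Delta_u$.

**One step.** Suppose that rounds $1,\dots,t-1$ have been recorded and the other registers are zero. By (1), the registers of rounds other than $t$ do not move.

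On the query registers of round $t$, we have $(y-\beta)\Delta=(\mathbf 1\{y=\bar y_t\}+\rho)\Phi_t(x)$. Clipping does not increase the distance to $\mathbf 1\{y=\bar y_t\}\Phi_t(x)$. The recorded values are thus within $\rho+\rho/8+3\rho/4<4\rho$ of the batch average, so they are valid answers.

On the clock register, every clipped negative gradient is at least $7\rho/8$. Its rounded average is therefore nonzero, and the clock advances.

After $T$ steps the network is uniformly within $\Lambda\eta$ of the method's predictor for these answers. That predictor is bounded by $\Lambda$, so a small enough $\eta=2^{-\mathrm{poly}}$ makes the losses differ by at most $\delta$. ∎
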